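\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of Existence and Uniqueness of the Nonnegative Solution to a Singular BSDE System in Optimal Liquidation with Regime Switching}
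\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fu, Shi and Xu showed that a system of BSDEs with jumps and infinite terminal values has exactly one positive solution, and that this solution solves a liquidation problem with dark pools and regime switching. We give a short proof under their assumptions: bounded nonnegative cost coefficients, price impact bounded away from zero, and a finite jump measure. One integration by parts identifies every nonnegative solution with the value function. Uniqueness therefore needs no comparison theorem, no minimal solution and no bound on the rate of explosion. The same identity, combined with the classical theory of Lipschitz BSDEs, gives existence. An example shows that uniqueness fails if solutions may take negative values.
\end{abstract}

{\bf AMS Subject Classification:} 93E20, 60H30, 91G80

{\bf Keywords:} optimal liquidation, singular terminal value, BSDE system with jumps, regime switching

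\section{Introduction and overview}

We are concerned with the following control problem, posed by Fu, Shi and Xu \cite{FSX}: minimize
\begin{equation}\label{cost}
\E\left[\int_0^T\left(\eta_t^{\alpha_{t-}}\xi_t^2+\lambda_t^{\alpha_{t-}}X_t^2+\int_\cE\gamma_t^{\alpha_{t-}}(e)\beta_t(e)^2\,\nu(\mathrm de)\right)\dd t\right]
\end{equation}
over all $(\xi,\beta)$ for which
\begin{equation}\label{state}
X_t=x_0-\int_0^t\xi_s\dd s-\int_0^t\int_\cE\beta_s(e)\,N(\mathrm ds,\mathrm de),\qquad X_T=0.
\end{equation}
An investor with position $X$ sells at rate $\xi$ on an exchange and places orders $\beta$ in a dark pool, where they are filled at the atoms of a Poisson random measure $N$. The coefficients $\eta$, $\lambda$ and $\gamma$ measure price impact, inventory risk and adverse selection. They are random and depend on a Markov chain $\alpha$ with states $\cM=\{1,\dots,\ell\}$ and generator $(q^{ij})$. The associated Riccati system is
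\begin{equation}\label{BSDE}
-\mathrm dY^i_t=f^i(t,Y_t,\Psi^i_t)\dd t-(Z^i_t)^\top\mathrm dW_t-\int_\cE\Psi^i_t(e)\,\widetilde N(\mathrm dt,\mathrm de),\qquad i\in\cM,
\end{equation}
with driver
\begin{equation}\label{driver}
f^i(t,y,\psi)=\lambda^i_t-\frac{(y^i)^2}{\eta^i_t}-\int_\cE g^i_t\big(e,y^i+\psi(e)\big)\,\nu(\mathrm de)+\sum_{j=1}^\ell q^{ij}y^j.
\end{equation}
Here $g^i_t(e,v)=v^2/(\gamma^i_t(e)+v)$ for $v>0$, and $g^i_t(e,v)=0$ for $v\le0$. The constraint $X_T=0$ corresponds to the terminal condition
\begin{equation}\label{singular}
\lim_{t\nearrow T}Y^i_t=+\infty,\qquad i\in\cM.
\end{equation}

Suppose that the coefficients are bounded and nonnegative, that $\eta$ is bounded away from zero, and that $\nu$ is finite. The main result of \cite{FSX} then has three parts. The system \eqref{BSDE}, \eqref{singular} has a positive solution, this solution gives the value function and an optimal strategy, and there is no other positive solution \cite[Theorems 3.2, 4.1 and 4.2]{FSX}. We reprove all three parts under the same assumptions, with uniqueness in the class of nonnegative solutions; see Theorems \ref{thm:existence}, \ref{thm:verification} and \ref{thm:uniqueness}.

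Singular BSDEs are usually solved by letting a finite terminal value increase to infinity. This method was used by Popier \cite{P}, by Ankirchner, Jeanblanc and Kruse \cite{AJK} for liquidation problems, by Kruse and Popier \cite{KP} with jumps, and by Ackermann et al.\ \cite{AKPP} for matrix equations. It produces a minimal solution or supersolution, and uniqueness requires a separate argument. Graewe, Horst and Qiu \cite{GHQ} and Graewe, Horst and S\'er\'e \cite{GHS} derive uniqueness from estimates near $T$ and verification, while Graewe and Popier \cite{GP} use an asymptotic expansion.

The proof in \cite{FSX} builds on \cite{GHS}. It establishes a comparison theorem for systems, shows that the penalization limit is minimal, and bounds an arbitrary positive solution by $C/(T-t)$. This bound removes the boundary term $\E[Y^{\alpha_s}_sX_s^2]$, as $s\nearrow T$, from a verification argument. The recent work of Fu, Ruf, Shi and Xu \cite{FRSX} on several assets follows the same strategy.

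Our argument uses a different boundary term. Let $Y$ be any nonnegative solution, and let $\hat\xi$ and $\hat X$ be the trading rate and the position generated by its feedback rule. For a competing position $X$ we differentiate $Y^\alpha\hat XX$ in place of $Y^\alpha X^2$. The boundary term becomes
\[
Y^{\alpha_s}_s\hat X_sX_s=\eta^{\alpha_{s-}}_s\hat\xi_sX_s\qquad\text{for a.e. }s,
\]
and the exploding factor $Y$ has been absorbed into $\hat\xi$. Now $\hat\xi$ is square integrable because its cost is finite, and $\E[X_s^2]\le C(T-s)$ because $X_T=0$. By the Cauchy--Schwarz inequality, the boundary term tends to zero along a sequence of times. So every nonnegative solution is the value function, which settles verification and uniqueness together. For finite terminal values, the same identity gives the monotonicity and the bounds needed for existence.

Several ingredients come from earlier work. The process $Y\hat X$ is, up to a constant, the adjoint process of the stochastic maximum principle. Without jumps and regimes, it is used in \cite[Propositions 1.7 and 3.1]{AJK} when the adjoint martingale is square integrable up to $T$; the constrained problem is then treated there by penalization, for the minimal solution. A related convexity argument, combined with a priori bounds on the Riccati solution, is used for liquidation games in \cite{FGHP}. Our admissibility argument is essentially that of \cite{AJK,FSX}. The decay of admissible positions is exploited in \cite{GHS,FSX}, and monotonicity is read off from the value function in, for example, \cite{AKPP}. What we add is the observation that the mixed boundary term can be removed for an arbitrary nonnegative solution, with no estimate on that solution.

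After fixing the notation, we prove the basic identity and solve the penalized problem in Section \ref{sec:unconstrained}. Existence is shown in Section \ref{sec:existence}. Section \ref{sec:control} treats the control problem and uniqueness, and is independent of Section \ref{sec:existence}. The appendix contains an example that is not needed for the proofs.

\subsection*{Notation}

{\bf Driving processes and filtrations.}
A complete probability space carries three independent objects: an $n$-dimensional Brownian motion $W$, a Poisson random measure $N$ on $\R^+\times\cE$ with compensator $\nu(\mathrm de)\dd t$, and the Markov chain $\alpha$. Here $\cE\subseteq\R^l\setminus\{0\}$ is a Borel set, $\nu(\cE)<\infty$, and $\widetilde N$ is the compensated measure. The generator satisfies $q^{ij}\ge0$ for $i\ne j$ and $\sum_jq^{ij}=0$. The augmented filtrations generated by $(W,N)$ and by $(W,N,\alpha)$ are $\mathbb G=(\cG_t)$ and $\mathbb F=(\cF_t)$, respectively.

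{\bf Spaces.}
On a given time interval, $S^2$ consists of the c\`adl\`ag adapted processes with $\E[\sup_s|\phi_s|^2]<\infty$. The spaces $L^2$ and $L^2_\nu$ consist of the predictable integrands with $\E\int|\phi_s|^2\dd s<\infty$ and $\E\iint|\phi_s(e)|^2\nu(\mathrm de)\dd s<\infty$, respectively. We write $\mathcal H_\tau$ for the space $S^2\times L^2\times L^2_\nu$ of triples $(Y^i,Z^i,\Psi^i)_{i\in\cM}$ on $[0,\tau]$, relative to $\mathbb G$. We write $\mathcal U_t$ for the space $L^2\times L^2_\nu$ of strategies $u=(\xi,\beta)$ on $[t,T]$, relative to $\mathbb F$. Given an initial position $x\in\R$ at time $t$, a strategy $u\in\mathcal U_t$ generates the position
\[
X^u_s=x-\int_t^s\xi_r\dd r-\int_t^s\int_\cE\beta_r(e)\,N(\mathrm dr,\mathrm de),\qquad t\le s\le T,
\]
which belongs to $S^2$. The admissible strategies form the set $\mathcal A_t(x)=\{u\in\mathcal U_t:X^u_T=0\}$.

{\bf Convention.}
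A coefficient without a regime index is evaluated in the current regime: $\eta_s=\eta_s^{\alpha_{s-}}$, and likewise for $\lambda_s$ and $\gamma_s(e)$.

All results are proved under the following assumption, which is that of \cite{FSX}.

\begin{ass}\label{ass}
For each $i\in\cM$, the coefficients $\eta^i,\lambda^i,\gamma^i$ are $\mathbb G$-predictable and satisfy
\[
\eta_\star\le\eta^i\le\eta^\star,\qquad0\le\lambda^i\le\lambda^\star,\qquad0\le\gamma^i\le\gamma^\star
\]
with positive constants $\eta_\star,\eta^\star,\lambda^\star,\gamma^\star$.
\end{ass}

{\bf Classical results.}
Besides elementary stochastic calculus, we use two facts.
\begin{itemize}
\item[(A)] \emph{Lipschitz BSDEs} (\cite{TL}; \cite[Theorem 2.1 and Proposition 2.2]{BBP}). Let $F(t,y,\psi)$ be an $\R^\ell$-valued $\mathbb G$-predictable driver that is uniformly Lipschitz in $(y,\psi)\in\R^\ell\times L^2(\nu;\R^\ell)$, with $F(\cdot,0,0)$ bounded. For each $\zeta\in L^2(\cG_\tau;\R^\ell)$, the BSDE with driver $F$ and terminal value $\zeta$ has a unique solution in $\mathcal H_\tau$. The map from $\zeta$ to the solution is continuous from $L^2$ to $\mathcal H_\tau$.

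\item[(B)] \emph{Tanaka's formula} (\cite[Chapter IV, Theorem 68]{Protter}). After nonnegative terms are dropped, it gives, for any real semimartingale $S$ and $t\le T$,
\[
S_t^+\le S_T^+-\int_t^T\one_{\{S_{r-}>0\}}\dd S_r,\qquad
S_t^-\le S_T^-+\int_t^T\one_{\{S_{r-}\le0\}}\dd S_r-\sum_{t<r\le T}\one_{\{S_{r-}\le0\}}S_r^+.
\]
\end{itemize}

\section{The unconstrained control problem}\label{sec:unconstrained}

Fix $t\in[0,T)$ and $x\in\R$. For $u=(\xi,\beta)$ and $u'=(\xi',\beta')$ in $\mathcal U_t$, define the mixed running cost
\[
c_s(u,u')=\eta_s\xi_s\xi'_s+\lambda_sX^u_sX^{u'}_s+\int_\cE\gamma_s(e)\beta_s(e)\beta'_s(e)\,\nu(\mathrm de).
\]
As the coefficients are nonnegative,
\begin{equation}\label{young}
2c_s(u,u')\le c_s(u,u)+c_s(u',u').
\end{equation}
In this section the constraint is replaced by a penalty $L>0$, and we minimize
\[
J^L_t(u)=\E\left[\left.L(X^u_T)^2+\int_t^Tc_s(u,u)\dd s\,\right|\cF_t\right],\qquad u\in\mathcal U_t.
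\]

A \emph{solution on $[0,\tau]$} is a triple $(Y,Z,\Psi)\in\mathcal H_\tau$ that satisfies \eqref{BSDE} on that interval. It is called \emph{nonnegative} if every $Y^i$ is. For a solution on $[0,\tau]$ and an interval $I$,
\begin{equation}\label{range}
Y^i\text{ takes values in }I\quad\Longrightarrow\quad Y^i_{s-}+\Psi^i_s(e)\in I\qquad\mathbb P\otimes\mathrm ds\otimes\nu\text{-a.e.}
\end{equation}
Indeed, $Y^i_{s-}+\Psi^i_s(e)=Y^i_s$ at every atom $(s,e)$ of $N$. The predictable set on which the conclusion fails therefore contains no atom, so it is null for the compensator (compare \cite[Remark 2.2]{FRSX}).

Given a nonnegative solution on $[0,\tau]$, where $t\le\tau\le T$, put
\[
P_s=Y^{\alpha_s}_s,\qquad R_s(e)=Y^{\alpha_{s-}}_{s-}+\Psi^{\alpha_{s-}}_s(e),\qquad b_s(e)=\frac{R_s(e)}{\gamma_s(e)+R_s(e)},
\]
with $b_s(e)=0$ when $R_s(e)\le0$. Its \emph{feedback strategy} $\hat u=(\hat\xi,\hat\beta)$ on $(t,\tau]$ is
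\begin{equation}\label{feedback}
\hat\xi_s=\frac{P_{s-}}{\eta_s}\hat X_{s-},\qquad\hat\beta_s(e)=b_s(e)\hat X_{s-},
\end{equation}
where
\begin{equation}\label{position}
\hat X_s=x\exp\left(-\int_t^s\frac{P_r}{\eta_r}\dd r\right)\prod_{t<r\le s}\left(1-\int_\cE b_r(e)\,N(\{r\},\mathrm de)\right).
\end{equation}
Since $P\ge0$ and $0\le b\le1$, the process $|\hat X|$ is nonincreasing. Hence $\hat u$, extended by zero, lies in $\mathcal U_t$, and its position on $[t,\tau]$ is $\hat X$. Both existence and uniqueness will follow from the next identity.

\begin{lemma}\label{lem:identity}
For every nonnegative solution on $[0,\tau]$ and every $u\in\mathcal U_t$,
\begin{equation}\label{identity}
P_tx^2=\E\left[\left.P_\tau\hat X_\tau X^u_\tau+\int_t^\tau c_s(\hat u,u)\dd s\,\right|\cF_t\right].
\end{equation}
\end{lemma}

\begin{proof}
Write $X=X^u$, and let $\doteq$ denote equality up to the differential of an $\mathbb F$-local martingale. By independence, the stochastic integrals in \eqref{BSDE} are $\mathbb F$-martingales, $\mathrm d\one_{\{\alpha_s=j\}}\doteq q^{\alpha_sj}\dd s$, and $\alpha$ and $N$ have no common jump times. Apply the product rule to $P=\sum_jY^j\one_{\{\alpha=j\}}$. The terms containing $q^{ij}$ cancel, and
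\[
\mathrm dP_s\doteq\left(-\lambda_s+\frac{P_s^2}{\eta_s}+\int_\cE R_sb_s\dd\nu\right)\mathrm ds.
\]
The process $A=\hat XX$ has finite variation, with
\[
\mathrm dA_s=-(\hat\xi_sX_s+\hat X_s\xi_s)\dd s-\hat X_{s-}\int_\cE\big(b_sX_{s-}+(1-b_s)\beta_s\big)\,N(\mathrm ds,\mathrm de).
\]
Thus $\mathrm d(P_sA_s)=A_{s-}\dd P_s+P_s\dd A_s$. At an atom $(s,e)$ of $N$ we have $P_s=R_s(e)$. Compensating $N$, we obtain
\begin{align*}
\mathrm d(P_sA_s)&\doteq\hat X_sX_s\left(-\lambda_s+\frac{P_s^2}{\eta_s}+\int_\cE R_sb_s\dd\nu\right)\mathrm ds-P_s(\hat\xi_sX_s+\hat X_s\xi_s)\dd s\\
&\qquad-\hat X_s\int_\cE R_s\big(b_sX_s+(1-b_s)\beta_s\big)\dd\nu\dd s\\
&=-\left(\lambda_s\hat X_sX_s+P_s\hat X_s\xi_s+\int_\cE R_s(1-b_s)\hat X_s\beta_s\dd\nu\right)\mathrm ds.
\end{align*}
Almost everywhere we have $P\hat X=\eta\hat\xi$, and also $R(1-b)=\gamma b$, because $R\ge0$ by \eqref{range}. So the last line equals $-c_s(\hat u,u)\dd s$, and $PA+\int_t^\cdot c_s(\hat u,u)\dd s$ is a local martingale on $[t,\tau]$. It is dominated by
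\[
|x|\sup_{t\le s\le\tau}P_s\,\sup_{t\le s\le\tau}|X_s|+\int_t^\tau|c_s(\hat u,u)|\dd s,
\]
which is integrable by the Cauchy--Schwarz inequality. Hence it is a martingale.
\end{proof}

To construct solutions we truncate the driver. For $K>0$, let $\pi_K(v)=\min\{v^+,K\}$ and
\[
f^i_K(t,y,\psi)=\lambda^i_t-\frac{\pi_K(y^i)^2}{\eta^i_t}-\int_\cE g^i_t\big(e,y^i+\psi(e)\big)\,\nu(\mathrm de)+\sum_{j=1}^\ell q^{ij}\pi_K(y^j).
\]
Then $f_K=f$ for $y\in[0,K]^\ell$. The function $g$ satisfies $0\le g\le v^+$, and $\partial_vg=1-\gamma^2/(\gamma+v)^2\in[0,1]$ for $v>0$. Since $\nu$ is finite, $f_K$ meets the hypotheses of (A).

\begin{lemma}\label{lem:penalized}
For each $L\ge\sqrt{\eta^\star\lambda^\star}$ there is a solution $(Y^L,Z^L,\Psi^L)$ on $[0,T]$ with $Y^{L,i}_T=L$ and $0\le Y^{L,i}\le L$ for all $i\in\cM$.
\end{lemma}

\begin{proof}
Let $(Y,Z,\Psi)$ be given by (A) for the driver $f_L$ and the terminal value $(L,\dots,L)$. It suffices to show that $0\le Y^i\le L$. The properties of $(q^{ij})$ give
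\begin{align*}
f^i_L(r,y,\psi)&\le\lambda^\star-\frac{L^2}{\eta^\star}+\sum_{j\ne i}q^{ij}\big(\pi_L(y^j)-L\big)\le0&&\text{if }y^i>L,\\
f^i_L(r,y,\psi)&\ge-\int_\cE(y^i+\psi)^+\dd\nu&&\text{if }y^i\le0.
\end{align*}
Apply the first inequality in (B) to $Y^i-L$ and the second to $Y^i$, and take expectations. For every $s\in[0,T]$ this yields
\begin{align*}
\E[(Y^i_s-L)^+]&\le\E\int_s^T\one_{\{Y^i_r>L\}}f^i_L(r,Y_r,\Psi^i_r)\dd r\le0,\\
\E[(Y^i_s)^-]&\le-\E\int_s^T\one_{\{Y^i_r\le0\}}\left(f^i_L(r,Y_r,\Psi^i_r)+\int_\cE(Y^i_r+\Psi^i_r)^+\dd\nu\right)\mathrm dr\le0.
\end{align*}
The claim follows by right-continuity.
\end{proof}

From now on, $L\ge\sqrt{\eta^\star\lambda^\star}$.

\begin{corollary}\label{cor:value-L}
We have $Y^{L,\alpha_t}_tx^2\le J^L_t(u)$ for all $u\in\mathcal U_t$, with equality for the feedback strategy $\hat u$ of $Y^L$.
\end{corollary}

\begin{proof}
Take $\tau=T$ in \eqref{identity}, so that $P_T=L$. The choice $u=\hat u$ gives $P_tx^2=J^L_t(\hat u)$. For general $u$, \eqref{young} and $2\hat X_TX^u_T\le\hat X_T^2+(X^u_T)^2$ give $2P_tx^2\le J^L_t(\hat u)+J^L_t(u)$.
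\end{proof}

\begin{remark}\label{rem:regime}
The system \eqref{BSDE} does not involve $\alpha$. To study the $i$-th component of its solutions, we may therefore use an independent chain with $\alpha_0=i$, defined on a product extension of the probability space. The event $\{\alpha_t=i\}$ is then independent of $\cG_T$ and has probability at least $e^{q^{ii}t}>0$. So an inequality between $\cG_T$-measurable variables that holds a.s.\ on $\{\alpha_t=i\}$ holds a.s. In this way, inequalities for $Y^{\alpha_t}_t$ pass to each $Y^i_t$.
\end{remark}

\section{Existence for the singular BSDE system}\label{sec:existence}

We use the notion of solution from \cite[Definition 3.1]{FSX}.

\begin{definition}\label{def:solution}
A triple $(Y,Z,\Psi)$ on $[0,T)$ \emph{solves the singular system} if it is a solution of \eqref{BSDE} on $[0,\tau]$ for every $\tau<T$, and \eqref{singular} holds a.s.
\end{definition}

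\begin{theorem}\label{thm:existence}
Under Assumption \ref{ass}, the singular system has a solution such that
\begin{equation}\label{bounds}
0<\frac{\eta_\star e^{-\nu(\cE)(T-t)}}{T-t}\le Y^i_t\le\frac{\eta^\star}{T-t}+\frac{\lambda^\star}{3}(T-t),\qquad t\in[0,T),\ i\in\cM.
\end{equation}
For this solution, each $\Psi^i$ is essentially bounded on $[0,\tau]$ for every $\tau<T$.
\end{theorem}

The solution will be the limit of $(Y^L,Z^L,\Psi^L)$. The estimates we need can be read off from the cost functional.

\begin{lemma}\label{lem:bounds}
For $t\in[0,T)$ and $i\in\cM$, the variable $Y^{L,i}_t$ is nondecreasing in $L$, and
\begin{equation}\label{bounds-L}
\frac{e^{-\nu(\cE)(T-t)}}{L^{-1}+(T-t)/\eta_\star}\le Y^{L,i}_t\le\frac{\eta^\star}{T-t}+\frac{\lambda^\star}{3}(T-t).
\end{equation}
\end{lemma}

\begin{proof}
By Corollary \ref{cor:value-L} and Remark \ref{rem:regime}, it is enough to prove these claims for $\min_uJ^L_t(u)$ with $x=1$. This minimum is nondecreasing in $L$ because $J^L_t(u)$ is. The strategy $\xi\equiv1/(T-t)$, $\beta\equiv0$ has position $(T-s)/(T-t)$, and its cost is at most the right-hand side of \eqref{bounds-L}.

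For the lower bound, consider the event that $N$ has no atom in $(t,T]\times\cE$. It is independent of $\cF_t$ and has probability $e^{-\nu(\cE)(T-t)}$. On this event every $u\in\mathcal U_t$ satisfies, by the Cauchy--Schwarz inequality,
\[
1=\left(X^u_T+\int_t^T\xi_s\dd s\right)^2\le\left(\frac1L+\frac{T-t}{\eta_\star}\right)\left(L(X^u_T)^2+\int_t^T\eta_s\xi_s^2\dd s\right).
\]
Hence $J^L_t(u)$ is at least the left-hand side of \eqref{bounds-L}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:existence}]
Fix $\tau<T$ and put $K=\eta^\star/(T-\tau)+\lambda^\star T/3$. By Lemma \ref{lem:bounds} and right-continuity, every $Y^L$ stays in $[0,K]^\ell$ on $[0,\tau]$. On this interval, all the triples $(Y^L,Z^L,\Psi^L)$ thus solve the BSDE with the same Lipschitz driver $f_K$. Their terminal values $Y^L_\tau$ are bounded and nondecreasing in $L$, so they converge in $L^2$ as $L\to\infty$.

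By (A), the triples converge in $\mathcal H_\tau$ to a solution $(Y,Z,\Psi)$ of the BSDE with driver $f_K$. Passing to the limit in \eqref{bounds-L} gives \eqref{bounds} on $[0,\tau]$. In particular, $Y$ stays in $[0,K]^\ell$. So the limit solves \eqref{BSDE}, and $|\Psi^i|\le K$ a.e.\ by \eqref{range}. Limits obtained for different $\tau$ agree on their common interval, and they define a triple on $[0,T)$. The lower bound in \eqref{bounds} implies \eqref{singular}.
\end{proof}

\section{Solution of the control problem \eqref{cost}--\eqref{state}\\ and uniqueness for the singular BSDE system}\label{sec:control}

\subsection{The constrained control problem}

For $t\in[0,T)$ and $x\in\R$, let
\[
J_t(u)=\E\left[\left.\int_t^Tc_s(u,u)\dd s\,\right|\cF_t\right],\qquad V_t(x)=\essinf_{u\in\mathcal A_t(x)}J_t(u).
\]
The next theorem applies to every nonnegative solution, however it was obtained.

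\begin{theorem}\label{thm:verification}
Let Assumption \ref{ass} hold, and let $(Y,Z,\Psi)$ be any nonnegative solution of the singular system. For $t\in[0,T)$ and $x\in\R$, define $\hat u$ by \eqref{feedback} on $(t,T)$, and by zero at the endpoints. Then $\hat u$ belongs to $\mathcal A_t(x)$ and is optimal, and
\begin{equation}\label{value}
V_t(x)=J_t(\hat u)=Y^{\alpha_t}_tx^2.
\end{equation}
Thus the value in regime $i$ is $Y^i_tx^2$. The optimal position is given by \eqref{position} on $[t,T)$. For $x\ge0$ it is nonincreasing and takes values in $[0,x]$.
\end{theorem}

\begin{proof}
The last two assertions follow from the definition of $\hat u$.

{\bf Step 1: admissibility.}
For $\tau\in[t,T)$, Lemma \ref{lem:identity} with $u=\hat u\one_{[t,\tau]}$ gives
\[
\E\big[P_\tau\hat X_\tau^2\big]+\E\int_t^\tau c_s(\hat u,\hat u)\dd s=x^2\,\E[P_t]<\infty.
\]
Both terms on the left are nonnegative. Let $\tau\nearrow T$. Monotone convergence shows that $\eta_\star\E\int_t^T\hat\xi_s^2\dd s<\infty$. Since also $|\hat\beta|\le|x|$, we have $\hat u\in\mathcal U_t$. Fatou's lemma shows that $\liminf_{\tau\nearrow T}P_\tau\hat X_\tau^2<\infty$ a.s. But $P_\tau\ge\min_iY^i_\tau\to\infty$, and $|\hat X|$ is nonincreasing. Hence $X^{\hat u}_T=\lim_{\tau\nearrow T}\hat X_\tau=0$, that is, $\hat u\in\mathcal A_t(x)$.

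{\bf Step 2: the boundary term.}
Let $u=(\xi,\beta)\in\mathcal A_t(x)$ and $X=X^u$. Since $X_T=0$,
\[
X_s=\E\left[\left.\int_s^T\left(\xi_r+\int_\cE\beta_r\dd\nu\right)\mathrm dr\,\right|\cF_s\right].
\]
Therefore $\E[X_s^2]\le C(T-s)$, where $C=\E\int_t^T(\xi_r+\int_\cE\beta_r\dd\nu)^2\dd r<\infty$. The Cauchy--Schwarz inequality and the a.e.\ identity $P\hat X=\eta\hat\xi$ now give
\[
\int_t^T\frac{\big(\E|P_s\hat X_sX_s|\big)^2}{T-s}\dd s\le C\,\E\int_t^T(P_s\hat X_s)^2\dd s\le C(\eta^\star)^2\,\E\int_t^T\hat\xi_s^2\dd s<\infty.
\]
The function $1/(T-s)$ is not integrable near $T$. So there are deterministic times $\tau_k\nearrow T$ with $\E|P_{\tau_k}\hat X_{\tau_k}X_{\tau_k}|\to0$.

{\bf Step 3: optimality.}
As $u$ and $\hat u$ lie in $\mathcal U_t$, we have $\E\int_t^T|c_s(\hat u,u)|\dd s<\infty$. Taking $\tau=\tau_k$ in \eqref{identity} and passing to the limit in $L^1$, we find
\[
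P_tx^2=\E\left[\left.\int_t^Tc_s(\hat u,u)\dd s\,\right|\cF_t\right]\qquad\text{for every }u\in\mathcal A_t(x).
\]
By Step 1 we may choose $u=\hat u$, which gives $P_tx^2=J_t(\hat u)$. For general $u$, \eqref{young} gives $2P_tx^2\le J_t(\hat u)+J_t(u)$. Hence $J_t(\hat u)\le J_t(u)$, and \eqref{value} follows.
\end{proof}

\subsection{Uniqueness of the nonnegative solution}

\begin{theorem}\label{thm:uniqueness}
Under Assumption \ref{ass}, the singular system has at most one nonnegative solution. In particular, the solution in Theorem \ref{thm:existence} is its only positive solution.
\end{theorem}

\begin{proof}
Let $(Y,Z,\Psi)$ and $(\bar Y,\bar Z,\bar\Psi)$ be nonnegative solutions. By \eqref{value}, $Y^{\alpha_t}_t=V_t(1)=\bar Y^{\alpha_t}_t$ a.s.\ for every $t<T$. Remark \ref{rem:regime} and right-continuity yield $Y=\bar Y$. Subtracting the two equations, we see that the martingale
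\[
\int_0^\cdot(Z^i_s-\bar Z^i_s)^\top\mathrm dW_s+\int_0^\cdot\int_\cE\big(\Psi^i_s(e)-\bar\Psi^i_s(e)\big)\,\widetilde N(\mathrm ds,\mathrm de)
\]
is continuous and of finite variation on each $[0,\tau]$, $\tau<T$. It therefore vanishes, and It\^o's isometry gives $Z=\bar Z$ and $\Psi=\bar\Psi$ a.e.
\end{proof}

\begin{remark}\label{rem:minimal}
Minimality among nonnegative solutions is contained in Theorem \ref{thm:uniqueness}. The auxiliary result \cite[Proposition 3.6]{FSX} asserts minimality in a larger class, namely among solutions bounded below by a process in $S^2$ on $[0,T]$. Appendix \ref{app} shows that this stronger assertion is false. The estimate of the quadratic term in its proof uses $Y^{L,i}+\bar Y^i\ge0$ for the competing solution $\bar Y$. This does hold when $\bar Y$ is positive, which is the only case needed for the main theorems of \cite{FSX}.
\end{remark}

\section{Conclusion}

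Under the assumptions of \cite{FSX}, existence, verification and uniqueness of the nonnegative solution all follow from the identity \eqref{identity}. For a finite terminal value, the identity expresses the solution as a minimal cost, and the bounds needed for existence are then elementary. For the singular terminal value, its boundary term is controlled by the square integrability of the two strategies alone. This is why no comparison between solutions is required.

\appendix

\section{A second solution that takes negative values}\label{app}

Take $\ell=n=T=1$, $\eta\equiv1$, $\lambda\equiv0$ and $\nu=0$. Then \eqref{BSDE} reads $\mathrm dY_t=Y_t^2\dd t+Z_t\dd W_t$, and the positive solution of the singular system is $Y_t=1/(1-t)$. We construct a strictly smaller solution that is bounded below by a process in $S^2$ on $[0,1]$.

Put $s(t)=-\log(1-t)$, and define a Brownian motion $B$ on $[0,\infty)$ by $B_{s(t)}=\int_0^t(1-r)^{-1/2}\dd W_r$. Let
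\[
M_s=e^{8B_s-31s},\qquad U_s=\frac{M_s}{1+\int_0^sM_r\dd r},\qquad D_t=e^{s(t)}U_{s(t)}>0.
\]
The process $U$ is the familiar solution of the stochastic logistic equation $\mathrm dU_s=U_s(1-U_s)\dd s+8U_s\dd B_s$. Consequently
\[
\mathrm d\big(e^s(1-U_s)\big)=e^s(1-U_s)^2\dd s-8e^sU_s\dd B_s.
\]
Since $s'(t)=e^{s(t)}=1/(1-t)$, the pair
\[
\bar Y_t=\frac1{1-t}-D_t,\qquad\bar Z_t=-\frac{8D_t}{\sqrt{1-t}}
\]
satisfies $\mathrm d\bar Y_t=\bar Y_t^2\dd t+\bar Z_t\dd W_t$ on $[0,1)$.

It remains to estimate $D$. For an integer $k\ge1$, the bound $U_k\le M_k$ gives $\E[U_k^{1/2}]\le e^{-15k/2}$. We also have $U_k\le\sup_{k-1\le r\le k}M_k/M_r$. This supremum has moments of all orders, and its law does not depend on $k$. Hence
\[
\E[U_k^2]\le\big(\E[U_k^{1/2}]\big)^{1/2}\big(\E[U_k^{7/2}]\big)^{1/2}\le Ce^{-15k/4}.
\]
For $s\in[k,k+1]$ and $k\ge0$ we have $U_s\le U_k\sup_{k\le r\le k+1}M_r/M_k$. The last factor is independent of $U_k$ and square integrable, and its law does not depend on $k$. As $U_0=1$, it follows that
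\[
\sum_{k\ge0}\E\Big[\sup_{k\le s\le k+1}e^{2s}U_s^2\Big]\le C'\sum_{k\ge0}e^{2k-15k/4}<\infty.
\]
Thus $D_t\to0$ a.s.\ as $t\nearrow1$, and $D$, extended by $D_1=0$, belongs to $S^2$ on $[0,1]$. So $(\bar Y,\bar Z)$ solves the singular system in the sense of Definition \ref{def:solution}, and $-D\le\bar Y<Y$. By Theorem \ref{thm:uniqueness}, $\bar Y$ takes negative values with positive probability.

\end{document}
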